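# ONE LINEAR PROGRAM FOR EVERY REAL ALGORITHM OF LOW DEGREE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $w=(w_1,\dots,w_d)$ be a vector of real data, and let $a_{ij}(w)$, $0\le i\le m$, $0\le j\le n$, be affine functions of $w$. Divide the indices $1,\dots,m+n$, independently of $w$, into classes $K_0,K_1,K_2$. For each $w$ we then have a program in the mixed form of Rockafellar [16].

*Problem* I$(w)$: Minimize $a_{00}(w)+\sum_{i=1}^m x_ia_{i0}(w)$ subject to

$$x_{m+j}=a_{0j}(w)+\sum_{i=1}^m x_ia_{ij}(w),\qquad j=1,\dots,n,$$

$$x_k\ge 0\quad(k\in K_0),\qquad x_k=0\quad(k\in K_1).$$

We call the array and its partition a *tableau* of *size* $m+n$. It is *plain* if every entry is $0$, $1$, $-1$ or one of the $w_i$. It *expresses* a set $S\subset\mathbb R^d$ if its constraints are consistent exactly when $w\in S$.

The concern of [16] was the growth of the matrix when a problem is recast to suit an algorithm, and the method given there accepts any mixed program as it stands. A prior question remains. Which problems can be put into this form at all, and at what size, if the data may only be copied into a fixed tableau?

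Two cases have been studied. For data consisting of bits, linear programming is complete for polynomial time [3], even under copying [22]. For real data in one margin of the tableau, one has the theory of extended formulations [24], in which even matching needs exponential size [17]. Differences of two such programs [5] were recently shown to capture polynomial-time optimization over rational polytopes with vertices of polynomial length [23]. But as long as the data stay in the margins, the set expressed is a polyhedron. Here we treat real data anywhere in the tableau, with sizes independent of the length or magnitude of the numbers.

By a *system* we mean finitely many linear equations and inequalities whose coefficients are affine in $w$. It is *rational* if these affine functions have rational coefficients. A *query algorithm* is a deterministic Turing machine which can write down a rational system and be told whether it is consistent at $w$. It has no other access to $w$. On halting it writes a final system with $p$ distinguished variables, $p$ being fixed. The projection of the solutions on these variables is its *output set* $F(w)$. For a decision problem, $p=0$ and the final system is consistent or not according to the answer.

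A machine may be given a binary string, such as $d$, whose length is counted in its running time $T$. We assume $T\ge d+2$.

THEOREM 1. *Suppose a query algorithm halts within $T$ steps for every $w\in\mathbb R^d$. Then one can construct, in time polynomial in $T$, a plain tableau such that for every $w$ the vectors satisfying the constraints of* I$(w)$ *project exactly onto $F(w)$. The same holds if the algorithm may also ask for the sign of a determinant whose entries are rational affine functions of $w$.*

Thus a polynomial procedure which solves many such programs, choosing each in the light of earlier answers, can be replaced by one program of polynomial size written down before the data are seen.

An *arithmetic algorithm* is a deterministic Turing machine with real registers. It can load a datum or a rational constant, put the sum, difference, product or quotient of two registers into a new one, and branch on the sign of a register. It never divides by zero. It ends by rejecting, or by accepting with $p$ registers as output. Along a run, each register holds a rational function of $w$. The algorithm has *cost* $T$ if every run takes at most $T$ steps and each of these functions is a quotient of integer polynomials of degree at most $T$, with coefficients at most $2^T$ in absolute value. This is essentially Koiran's weak model [10]. Gaussian elimination, for instance, has polynomial cost.

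THEOREM 2. *For every arithmetic algorithm of cost $T$ there is a plain tableau of size $T^{O(\log T)}$ which expresses the set of accepted data, and all of whose feasible vectors have the output as $(x_1,\dots,x_p)$.*

There is a converse if only operations on the real data are counted. A *determinantal tree* branches at each node on the sign of a determinant with real affine entries, and accepts or rejects at each leaf. Let $\delta(S)$ be the least $q\ge1$ such that $S$ is decided by a tree of depth at most $q$ with determinants of order at most $q$. Let $\lambda(S)$ be the least value of $m+\log_2 n$ over tableaux expressing $S$.

THEOREM 3. *There is an absolute constant $C$ such that, for every $S\subset\mathbb R^d$,*

$$\lambda(S)\le C\,\delta(S)^4,\qquad \delta(S)\le(d+\lambda(S)+2)^C .$$

For a real polynomial $f$, let $\operatorname{dc}(f)$ be the least order of a matrix with real affine entries and determinant $f$.

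THEOREM 4. *The set $\{(w,t):t\ge f(w)\}$ is expressed by a tableau of size $O(\operatorname{dc}(f)^3)$. Every tableau expressing it satisfies $\deg f\le 2m+1$ and $\operatorname{dc}(f)\le(m+d+2)^C$, for an absolute constant $C$.*

The degree hypothesis in Theorem 2 is therefore needed, since $t\ge w_1^{2^k}$ is decided in $O(k)$ operations but requires exponential size. A polynomial bound in Theorem 2 would give determinants of polynomial order for all polynomials evaluated at polynomial cost, which is an open problem of algebraic complexity. Also, "$t\ge$ the permanent of $w$" has tableaux of polynomial size if and only if Valiant's conjecture on permanents and determinants [21] fails over the reals.

Linear programming is now known to be strongly polynomial; see [11], which improves a 2026 algorithm of OpenAI. Hence every problem with plain tableaux constructible in time polynomial in $d$ is strongly polynomial. Theorem 2 goes the other way, for algorithms of polynomial cost and with a quasi-polynomial loss. We do not prove that the two classes coincide: the theorem of [11] bounds bit lengths and not degrees, and the trees in Theorem 3 are not claimed to be efficiently constructible.

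In §5 we also determine the least size, within a factor $O(d)$, by a factorization. In §6 we show that matrix games can be exponentially less economical than linear programs, even for compact sets.

The closest predecessor of our construction is the work of Oliveira and Pudlák [14], who merge certain monotone circuits of linear programs with Boolean inputs into one program. Here the inputs are arbitrary reals, they occur in the matrix, and the branching need not be monotone.

**2. Systems and multipliers.** Any system is the constraint set of a Problem I. The unknowns go into $K_2$, and each relation becomes a column in $K_0$ or $K_1$. After splitting equations and introducing a variable $u_0$ for the constant terms, a system reads

$$\ell(w)\cdot u\ge0\quad(\ell\in E),\qquad u_0=1, \tag{1}$$

where $u=(u_0,\dots,u_N)$ and $E$ is a finite list of affine vector functions. It is consistent if and only if its inequalities have a solution with $u_0>0$. By Farkas' lemma, it is inconsistent if and only if there are $y_\ell\ge0$ with

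$$\sum_{\ell\in E}y_\ell\,\ell(w)=-e_0,\qquad e_0=(1,0,\dots,0). \tag{2}$$

Call a relation *elementary* if it has one of the forms

$$u_a\ge0,\quad u_a=0,\quad u_a=u_b,\quad u_a+u_b=u_c,\quad u_a=w_iu_b,$$

with distinct indices in $\{0,\dots,N\}$. Let $L$ list all the inequalities arising from these relations. It has $O(N^3+dN^2)$ members.

A rational system of length at most $T$ can be converted in polynomial time into a sublist of $L$, for a fixed $N$ polynomial in $T$, with the distinguished variables retained as $u_1,\dots,u_p$. One clears denominators, names each product $w_iu_b$, forms integer multiples by doubling and adding, and introduces slack variables.

A *multiplier* for a function $c(w)$ is a system of homogeneous equations with two distinguished variables $z,z'$, whose solutions project exactly onto the line $z'=c(w)z$.

Determinants have small multipliers. By [13], a determinant of order $q$ is the sum, over the paths from source to sink in an acyclic graph with $O(q^3)$ nodes, of the products of the edge labels. The labels are matrix entries or $\pm1$, and the graph can be constructed in polynomial time. Give each node a variable, with $z$ at the source and $z'$ at the sink. Require each variable other than $z$ to equal the sum of its predecessors, weighted by the labels. This is the desired multiplier. Adjoining to it

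$$z\ge0,\ z'\ge1;\qquad\text{or}\qquad z=1,\ z'=0;\qquad\text{or}\qquad z\ge0,\ z'\le-1 \tag{3}$$

gives a system which is consistent exactly when the determinant is, respectively, positive, zero or negative. The last sentence of Theorem 1 therefore follows from the rest.

**3. Statement of construction.** Let a query algorithm with time bound $T$ be given.

*Step* 0. Convert its queries and its final system into sublists of $L$. By the usual simulation of Turing machines, replace the algorithm by a circuit of polynomial size with no inputs. Its gates are the constant TRUE, negations, conjunctions of two distinct wires, and *query gates*. A query gate $g$ has an input wire $g(\ell)$ for each $\ell\in L$. It is true when the system (1) formed by those $\ell$ with $g(\ell)$ true is consistent. Output wires $h(\ell)$, $\ell\in L$, select the final system in the same manner.

*Step* 1.1. For every wire $g$, introduce variables $s_g^+\ge0$ and $s_g^-\ge0$.

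*Step* 1.2. If $g$ is the constant TRUE, impose $s_g^-=0$. If $g$ is the negation of $g'$, impose $s_g^+=s_{g'}^-$ and $s_g^-=s_{g'}^+$. If $g$ is the conjunction of $g'$ and $g''$, impose

$$s_g^+\le s_{g'}^+,\qquad s_g^+\le s_{g''}^+,\qquad s_g^-\le s_{g'}^-+s_{g''}^- .$$

*Step* 1.3. If $g$ is a query gate, introduce vectors $u^g$ and $y^g$ and impose

$$\ell(w)\cdot u^g+s^-_{g(\ell)}\ge0\quad(\ell\in L),\qquad s_g^+=u_0^g, \tag{4}$$

$$0\le y^g_\ell\le s^+_{g(\ell)}\quad(\ell\in L),\qquad \sum_{\ell\in L}y^g_\ell\,\ell(w)=-s_g^-e_0 . \tag{5}$$

*Step* 2. Introduce a vector $u$ and impose

$$\ell(w)\cdot u+s^-_{h(\ell)}\ge0\quad(\ell\in L),\qquad u_0=1 . \tag{6}$$

*Step* 3. Replace each term $\pm w_ix$ by $\pm x'$, where $x'$ is a new variable subject to $w_ix-x'=0$. Write the result as a tableau, with $u_1,\dots,u_p$ as its first variables. This tableau is plain.

*Remark* 1. Conditions (4) and (5) are the two alternatives of Farkas' lemma. The symmetry between a program and its dual is what allows a negative answer to be used as freely as a positive one.

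*Remark* 2. No large constant occurs. Phase 1 (Steps 1.1–1.3) defines a cone, and on a cone a variable which can be positive can be as large as we please. The programs obtained are highly degenerate, and nothing is claimed about their behavior under rounding.

*Remark* 3. The objective is still at our disposal. If $F(w)$ is a single point, minimizing $x_1$ makes its first coordinate the optimal value of I$(w)$, even when that coordinate is a discontinuous function of $w$.

**4. Justification of the construction.** Fix $w$, so that every wire has a truth value. Call $s_g^+$ *permitted* and $s_g^-$ *forbidden* if $g$ is true, and the reverse if $g$ is false. We claim:

(a) in every solution of Phase 1, all forbidden variables vanish;

(b) in some solution of Phase 1, all permitted variables are positive.

We prove (a) by induction along the circuit. For constants and negations it is immediate. If a conjunction is false, one of its inputs is false, so $s_g^+\le0$. If it is true, both inputs are true, so $s_g^-\le0$.

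Let $g$ be a query gate, and let $E$ be the sublist it selects. By induction, $s^-_{g(\ell)}=0$ for $\ell\in E$ and $s^+_{g(\ell)}=0$ for $\ell\notin E$. Hence $u^g$ satisfies the inequalities of $E$, and $y^g$ vanishes outside $E$. If $s_g^+>0$, then $u^g$ shows that $E$ is consistent. If $s_g^->0$, then $y^g/s_g^-$ satisfies (2), so $E$ is inconsistent. This proves (a).

For (b) we assign values gate by gate, setting forbidden variables to zero. The conditions of a gate involve only its own variables and those of its inputs, so later choices do not disturb earlier ones. At a constant take $s_g^+=1$, and at a negation the values are prescribed. At a conjunction, make the permitted variable as large as Step 1.2 allows.

At a true query gate, let $u^*$ solve (1), and take $u^g=\varepsilon u^*$, $s_g^+=\varepsilon$, $y^g=0$. The inequalities (4) hold for $\ell\in E$. They hold for $\ell\notin E$ when $\varepsilon>0$ is small, because $s^-_{g(\ell)}>0$ there. At a false query gate, let $y^*$ solve (2), extended by zero, and take $y^g=\varepsilon y^*$, $s_g^-=\varepsilon$, $u^g=0$. Then (5) holds for small $\varepsilon>0$, because $s^+_{g(\ell)}>0$ for $\ell\in E$. This proves (b).

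By (a), any $u$ occurring in a solution of all the conditions satisfies the final system. Conversely, let $u$ satisfy the final system, and multiply the solution in (b) by a large positive number. It remains a solution of Phase 1, and the variables $s^-_{h(\ell)}$ of the unselected inequalities become large enough for (6). All the steps take polynomial time, so Theorem 1 is proved.

To prove Theorem 2, we simulate an arithmetic algorithm of cost $T$ by a query algorithm running in time $T^{O(\log T)}$. It suffices to write down, for any register of the current run, a consistent system in which one variable is forced to equal the contents of that register. Two queries then give the sign, and the systems for the output registers together form the final system. We use three known devices: expansion in power series [20], halving of degrees [7], and Padé approximation [8].

There are at most $3^T$ runs, each with at most $T$ registers. For each register fix a numerator and a denominator as in the definition of cost. The product of all the nonzero polynomials among these has degree at most $\Delta=2T^23^T$. It is therefore nonzero at some $w^\circ\in\{0,\dots,\Delta\}^d$, which we give to the simulating machine. Every register function has at $w^\circ$ a rational value of polynomial length, and no divisor vanishes there. The machine computes these values by repeating the operations of the run on $w^\circ$.

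For a register $r$, restrict its function to the line from $w^\circ$ to $w$:

$$\rho_r(\tau)=r\bigl(w^\circ+\tau(w-w^\circ)\bigr)=\sum_{k\ge0}r_k\tau^k .$$

No divisor vanishes at either $\tau=0$ or $\tau=1$. By induction, $\rho_r$ is regular at both points, and $\rho_r(1)$ is the contents of the register. Its numerator and denominator have degree at most $T$.

The coefficients $r_k$ are functions of $w$, and $r_0$ is a known rational number. For a constant, the others vanish. For the datum $w_i$, the only other one is $r_1=w_i-w_i^\circ$. For $r=b\pm c$, $r=bc$ and $r=b/c$ we have, respectively,

$$r_k=b_k\pm c_k,\qquad r_k=\sum_{j=0}^kb_jc_{k-j},\qquad c_0r_k=b_k-\sum_{j=1}^kc_jr_{k-j}. \tag{7}$$

We construct, by recursion on $K\le2T$, multipliers for all $r_k$ with $k\le K$. Let $\mu(K)$ bound the number of terms in each. For $K=0$ the equation $z'=r_0z$ suffices.

For $K\ge1$, introduce a variable $Z(r,k)$, meant to equal $r_kz$, for each register and each $k\le K$. For constants and data, define it directly. For the other registers, multiply (7) by $z$. In every product under a summation sign, one factor has index at most $\lfloor K/2\rfloor$. Represent that product by applying a fresh multiplier for this factor to the variable $Z$ of the other factor.

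Taken in order of register and then of $k$, these equations determine $Z(r,k)=r_kz$ and place no restriction on $z$. Hence

$$\mu(K)\le O(T^3)\,\mu(\lfloor K/2\rfloor),\qquad \mu(2T)=T^{O(\log T)} .$$

All coefficients have polynomial length.

Now take as unknowns the coefficients of two polynomials $P(\tau),Q(\tau)$ of degree at most $T$, together with a variable $v$. Impose

$$Q\rho_r\equiv P\pmod{\tau^{2T+1}},\qquad Q(1)=1,\qquad v=P(1). \tag{8}$$

These are linear equations whose nonconstant coefficients are among $r_0,\dots,r_{2T}$. The multipliers turn them into a rational system of length $T^{O(\log T)}$.

Write $\rho_r=P^*/Q^*$ in lowest terms, scaled so that $Q^*(1)=1$. The pair $(P^*,Q^*)$ shows that (8) is consistent. For any solution, $QP^*-PQ^*$ has degree at most $2T$ and is divisible by $\tau^{2T+1}$, so it is zero. Setting $\tau=1$ gives $v=P^*(1)=\rho_r(1)$. This is the required system, and Theorem 2 follows from Theorem 1.

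**5. Converses.** We begin with the first inequality of Theorem 3, which uses a variant of the construction. Let a determinantal tree for $S$ be given, with depth and orders at most $q$. For each internal node $\nu$ and each outcome $o\in\{+,0,-\}$, (3) supplies a system $E(\nu,o)$ in $O(q^3)$ variables, consistent exactly when the test at $\nu$ has outcome $o$.

For each level $k\le q$ and outcome $o$, introduce just one vector $u^{k,o}$, with $u_0^{k,o}\ge0$. If a node or leaf $\nu$ is reached by the outcomes $o_1,\dots,o_{k-1}$, write

$$\sigma_\nu=\sum_{j<k}\ \sum_{o\ne o_j}u_0^{j,o}.$$

At each internal node $\nu$ of level $k$, impose $\ell(w)\cdot u^{k,o}+\sigma_\nu\ge0$ for every $o$ and every $\ell\in E(\nu,o)$. At each rejecting leaf, impose $\sigma_\nu\ge1$.

In any solution, induction along the path followed by $w$ shows that $\sigma_\nu=0$ on that path and that $u_0^{k,o}=0$ for each wrong outcome on it. So the path does not end in a rejecting leaf.

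Conversely, let $w\in S$. Level by level along its path, take for the correct outcome a small positive multiple of a solution of $E(\nu,o)$. Set all other vectors to zero. Every $\nu$ off the path then has $\sigma_\nu>0$, by choices made at earlier levels, so its inequalities hold if the multiples are small enough. A final scaling satisfies the leaves. We have used $O(q^4)$ variables and $2^{O(q)}$ constraints, which proves the first inequality.

For the second, let a tableau express $S$. Write each of $x_1,\dots,x_m$ as a difference of nonnegative variables, and pass to the form (1). We obtain vectors $\ell_0(w),\dots,\ell_{M-1}(w)$ in $\mathbb R^\rho$, where $\rho=2m+1$ and $M\le\rho+2(m+n)$. They include all the unit vectors, and $\ell_0=e_0$. For each $\rho$-tuple $B$ of indices, put

$$D_B(w)=\det\bigl(\ell_b(w):b\in B\bigr). \tag{9}$$

We need three published facts.

(i) A *chirotope* is a nonzero alternating function $\chi$ from $\rho$-tuples to $\{+,0,-\}$ satisfying the Grassmann–Plücker sign conditions. Each of these conditions involves at most $2\rho+2$ tuples, and the signs of (9) at any $w$ form a chirotope. By the Farkas lemma for oriented matroids [2, §§3.4–3.5], every chirotope has a nonnegative circuit or cocircuit containing the index $0$. Explicitly, one of the following holds.

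(A) There are $B$ with $\chi(B)\ne0$ and $c\notin B$ such that the sign vector equal to $+$ at $c$, to $-\chi(B)\chi(B\text{ with }b\text{ replaced by }c)$ at $b\in B$, and to zero elsewhere, is nonnegative, and positive at index $0$.

(B) There are a $(\rho-1)$-tuple $H$ and a sign $\varepsilon$ such that $\varepsilon\chi(H,c)\ge0$ for all $c$, with strict inequality for $c=0$.

(ii) A family of $J$ real polynomials of degree at most $\rho$ in $d$ variables has at most $(O(\rho J))^d$ sign vectors [15].

(iii) For any $M$ linear forms on $\mathbb R^D$, all their signs at a point can be found by a decision tree which tests signs of linear forms and has depth polynomial in $D$ and $\log M$ [9].

Suppose the signs of (9) at $w$ agree with $\chi$ on the tuples named in (A). Then Cramer's rule gives a solution of (2), so $w\notin S$. If they agree on the tuples named in (B), then $\varepsilon$ times the vector $z(w)$ of cofactors of $H$ solves the inequalities with $u_0>0$, so $w\in S$. In particular, *the signs of* (9) *determine whether $w\in S$.*

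The tree is built by the halving principle of learning theory [12]. Maintain a set $\Sigma$ of candidates for the sign vector of (9), initially all those that occur, and discard candidates which contradict what has been learned. By (ii), initially $\log|\Sigma|=O(d\rho\log M)$. Put $\theta=1/(2\rho+3)$.

If some tuple $B$ has no sign shared by more than a fraction $1-\theta$ of $\Sigma$, test $D_B$. At most that fraction survives.

Otherwise, let $\chi(B)$ be the prevailing sign of each tuple. On any $2\rho+2$ tuples, some member of $\Sigma$ agrees with $\chi$. Also $\chi$ is nonzero on the unit vectors. Hence $\chi$ is a chirotope, although it need not come from any $w$.

In case (A), test the $\rho+1$ determinants named. In case (B), observe that the numbers $D_{(H,c)}(w)=\ell_c(w)\cdot z(w)$ are fixed linear forms in the point $(1,w)\otimes z(w)\in\mathbb R^{(d+1)\rho}$. Find all their signs by (iii). Any linear form in this point equals $\ell(w)\cdot z(w)$ for some affine $\ell$, so every test is a determinant of order $\rho$ with affine entries.

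If the signs found agree with $\chi$, membership is decided. If not, less than a fraction $\theta$ of $\Sigma$ survives. The true sign vector is never discarded, so there are $O(d\rho^2\log M)$ rounds. Each uses a number of tests polynomial in $d$, $\rho$ and $\log M$. This completes the proof of Theorem 3.

For the upper bound in Theorem 4, take a multiplier for $f$ and adjoin $z=1$, $t\ge z'$.

For the lower bounds, let a tableau express $t\ge f(w)$, and let $\Pi(w,t)$ be the product of those determinants (9) which are not identically zero. If $\Pi$ were nonzero at a point $(w,f(w))$, all the signs would be constant nearby. This is impossible, because there are nearby points inside and outside the set. So $\Pi(w,f(w))\equiv0$, and $t-f(w)$ divides some nonzero $D_B$. Hence $\deg f\le\rho$.

By [13], $D_B$ has an algebraic branching program of size polynomial in $m+d$. In characteristic zero, every factor of a polynomial with such a program has one of polynomially related size [19]. Apply this to $t-f$, set $t=0$, and convert the program into a determinant [21]. Theorem 4 follows.

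The size itself has a description in the manner of Yannakakis' factorization theorem [24]. For Boolean functions, related descriptions are due to Gál [4] and Hrubeš [6]. The *rank* of a function of $(w,w')$ is the least number of products $\alpha(w)\beta(w')$ having it as their sum. For the *nonnegative rank*, all the factors must be nonnegative.

THEOREM 5. *Let $S\subset\mathbb R^d$ be nonempty and proper. Let $\varphi$ be the least sum of the ranks of $B_1,\dots,B_d$ and the nonnegative rank of $R$, over all identities*

$$\sum_{i=1}^d(w_i-w_i')\,B_i(w,w')=1+R(w,w')\qquad(w\in S,\ w'\notin S). \tag{10}$$

*The least size $s$ of a tableau expressing $S$ satisfies $\varphi\le(d+2)(s+1)$ and $s\le3\varphi+1$.*

Indeed, write a tableau of size $s$ in the form (1), with $N=m$ and $|E|\le2s$. Choose a solution $u(w)$ for each $w\in S$, and multipliers $y(w')$ satisfying (2) for each $w'\notin S$. Then

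$$\sum_\ell y_\ell(w')\,\bigl(\ell(w)-\ell(w')\bigr)\cdot u(w)=1+\sum_\ell y_\ell(w')\,\bigl(\ell(w)\cdot u(w)\bigr).$$

Since each $\ell$ is affine, this is (10) with ranks at most $m+1$ and nonnegative rank at most $2s$.

Conversely, let $B_i=\sum_j\alpha_{ij}(w)\beta_{ij}(w')$ and $R=\sum_k\xi_k(w)\eta_k(w')$, with $\varphi$ terms in all. For data $v$, consider the following equations in unknowns $\alpha_{ij}$ and $\xi_k\ge0$:

$$\sum_{i,j}(v_i-w_i')\,\beta_{ij}(w')\,\alpha_{ij}=1+\sum_k\eta_k(w')\,\xi_k\qquad(w'\notin S).$$

For $v\in S$ they are solved by $\alpha(v),\xi(v)$. For $v\notin S$ the equation with $w'=v$ cannot hold. Finally, the vectors $\bigl(\beta_{ij}(w'),\,w_i'\beta_{ij}(w'),\,\eta_k(w'),\,1\bigr)$ span a space of dimension at most $2\varphi+1$. That many equations therefore imply the rest, for all $v$ at once. This proves Theorem 5.

**6. Examples.** The mechanism of §3 can be seen in a system with one datum $w$ and four unknowns:

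$$s=wz,\qquad wt=0,\qquad -t\le wx-1\le t,\qquad -s\le x\le s .$$

If $w\ne0$, then $t=0$ and $x=1/w$, while $s$ may be as large as needed. If $w=0$, then $s=0$ and $x=0$, while $t$ may be as large as needed. The system is always consistent, and it performs a division together with its test for zero.

Next let the data be a symmetric matrix $W$. Start with an empty index set $J$. While some $i\notin J$ has $\det W_{J+i,\,J+i}\ne0$, reject if that minor is negative, and otherwise add $i$ to $J$. At the end, accept if all the minors $\det W_{J+i,\,J+j}$ with $i,j\notin J$ vanish. The block $W_{J,J}$ is positive definite throughout, and these minors are positive multiples of the entries of its Schur complement. So the procedure accepts exactly the positive semidefinite matrices. By Theorem 1, *the positive semidefinite cone is expressed exactly by a plain tableau of polynomial size.* With the data in the margins, no size would suffice from order two onward.

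Finally, linear programs and matrix games are equivalent in the usual computational sense; see [1]. One may ask whether games would have served equally well here. The value of a game is continuous in its payoffs, so the question makes sense only for closed sets.

THEOREM 6. *For each $k\ge1$ there is a compact set $S\subset\mathbb R^{k+3}$ which is expressed by a plain tableau of size polynomial in $k$, and which has the following property. If a matrix game with payoffs affine in $w$ has nonnegative value exactly on $S$, then each player has at least $2^k$ strategies.*

Put $D=2^k$, and let $S$ be the arc

$$\gamma(y)=\bigl(y,\ y^D,\ y^{D+1},\ y^{D+2},\ y^{D+4},\ \dots,\ y^{2D}\bigr),\qquad 0\le y\le1 .$$

A point $(y,t,b_0,\dots,b_k)$ belongs to $S$ if and only if it is the origin, or

$$0<y\le1,\quad t>0,\quad b_0=ty,\quad tb_{i+1}=b_i^2\ \ (0\le i<k),\quad b_k=t^2 .$$

This is decided by $O(k)$ determinants of order at most two, so Theorem 1 supplies the tableau.

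Suppose a game with value $V(w)$ has $S=\{V\ge0\}$, and that one player has $g$ strategies. The point $\pi(y)=(y,0,\dots,0)$ lies outside $S$ for $y>0$, so $V(\pi(y))<0$. By [18], a nonzero value equals the determinant of some square submatrix divided by the sum of its cofactors. One submatrix serves along a sequence $y\to0$. Its determinant at $\pi(y)$ is a nonzero polynomial in $y$ of degree at most $g$, and its cofactors are bounded. Along that sequence, therefore, $V(\pi(y))\le-cy^g$ for some $c>0$.

But $V$ is Lipschitz, and $\gamma(y)-\pi(y)=O(y^D)$. Hence

$$0\le V(\gamma(y))\le-cy^g+O(y^D),$$

which forces $g\ge D$.
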